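\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tid}{T_{\rm id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Communication Can Be Hidden? The Minimax Time of\\ Computation and Communication Decoupled Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training overlaps communication with computation in the hope of making communication free. Overlap can at most halve the running time, so bounds that hold up to a constant factor cannot tell whether it succeeds. We settle the question for smooth stochastic convex optimization. For any worker speeds, any network latencies and all small enough accuracies $\epsilon$, we determine the minimax running time $T$ over all randomized algorithms \emph{up to an additive constant}. The time lost to communication is $\bar\tau\ln(1/\epsilon)+O(1)$, where $\bar\tau$ is the speed-weighted average latency. The best algorithm that pauses to communicate loses $\Theta(1/\epsilon)$. Overlap therefore reduces the cost of communication from $\Theta(\sqrt T)$ to $\Theta(\log T)$, and no further. For equal latencies we also give tight bounds on both losses throughout the range of cluster sizes that admit a linear speedup.
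\end{abstract}

\section{Introduction}

A data-parallel system spends its time computing gradients and exchanging them. CoCoD-SGD, due to Shen et al.~\cite{cocod}, does both at once. Workers keep taking local steps while an all-reduce is in flight, and faster workers use larger batches. The aim is a linear \emph{time} speedup: $N$ workers should finish $N$ times sooner than one.

Shen et al.\ prove that CoCoD-SGD has the rate of synchronous SGD up to a constant. They then compare algorithms by their time per iteration, as if all needed equally many iterations. However, a gradient computed while messages are in flight is computed with less information. Does the resulting loss of progress cancel the time saved?

Rates cannot answer this. If messages take $\tau$ steps, a blocking algorithm can imitate any overlapped one by pausing for $\tau$ steps after every $\tau$ steps of work. The two classes thus have the same minimax time up to a factor of two. To separate them one must find the \emph{exposed} time, which is what remains after the unavoidable computing time has been subtracted. This needs upper and lower bounds that agree well beyond their leading constants.

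We prove such bounds for smooth convex objectives and workers that sample from a common distribution. Our contributions are the following.
\begin{itemize}
\item For every network we find the minimax time up to $O(1)$ steps. Each factor $e$ of accuracy exposes exactly one average latency, and all other communication can be hidden. The formula also covers periodic schedules such as that of CoCoD-SGD.
\item We prove that blocking algorithms expose exponentially more time than overlapped ones.
\item We find the order of both exposed times uniformly in the cluster size. At parallel efficiency $1-\delta$, overlap supports a factor $\Theta\big(1/(\delta\sqrt{\ln(1/\delta)})\big)$ more workers.
\item One momentum method attains all of these bounds.
\end{itemize}

\section{Related work}

Pipe-SGD~\cite{pipe} and CoCoD-SGD~\cite{cocod} were followed by many overlapped methods, including Overlap-Local-SGD~\cite{wang}, delayed gradient averaging~\cite{dga}, LOSCAR-SGD~\cite{loscar} and LACCO~\cite{lacco}. Their guarantees are upper bounds for particular methods, up to constant factors.

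For smooth convex problems, Lan~\cite{lan} obtained the optimal serial rate. Dekel et al.~\cite{dekel} showed that a blocking mini-batch method retains the leading term of a serial upper bound despite latency, with a polynomial remainder. Agarwal and Duchi~\cite{ad} showed that delays are asymptotically negligible. Minimax rates are known up to constant or logarithmic factors for several oracle graphs~\cite{graph}, for intermittent communication~\cite{minmax} and for unequal speeds~\cite{tr}. Kluger, Attia and Koren~\cite{kak} recently reached the largest cluster size with linear speedup, up to logarithms, by a non-blocking accelerated method. None of these results bounds the exposed time from below.

Exact results exist for one machine. The optimized gradient method~\cite{dt,kf} is minimax optimal without noise~\cite{drori}. Grimmer and Shen~\cite{gs} give the exact worst case and optimal step sizes of SGD. Our bounds concern all randomized algorithms and many machines.

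We borrow several tools. The upper bound combines the same two families of inequalities as~\cite{kf}. The lower bounds use oracle graphs and random rotations~\cite{graph,chds}, and smoothed maxima with a norm term that neutralizes distant queries~\cite{gn,dg}. Lemma~\ref{lem:fluid} uses an oracle that reveals coordinates rarely, as in~\cite{acd,minmax}. The main new ingredients are the instance of Lemma~\ref{lem:shield}, the potential of Lemma~\ref{lem:upper} that matches it, and the count of duplicated work in Lemma~\ref{lem:round}.

\section{Algorithm}

\subsection{Preliminary}

\subsubsection{Problem Definition}
We minimize $f:\mathbb R^d\to\mathbb R$ with $N$ workers. In each time step, worker $i$ makes $M_i$ calls to a stochastic gradient oracle. Put $M=\sum_iM_i$ and $p_i=M_i/M$.

A \emph{node} $(i,t)$ is worker $i$ in step $t\ge0$. A \emph{schedule} is a fixed strict partial order $\prec$ on the nodes with two properties: $(j,s)\prec(i,t)$ implies $s<t$, and the past of $(i,t)$ is contained in the past of $(i,t+1)$. An algorithm chooses the queries at node $v$ as arbitrary measurable functions of a shared random seed and the answers at the nodes $u\prec v$. Its output may use all answers. The final exchange is therefore not charged.

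\subsubsection{Notations}
\begin{itemize}
\item A schedule has \emph{window} $D$ if $(j,s)\prec(i,t)$ whenever $s<t-D$.
\item $\chi_{ts}=\sum_{i,j}p_ip_j\mathbf 1\{\text{neither of }(i,t),(j,s)\text{ precedes the other}\}$ and $\omega_t=\sum_s\chi_{ts}$. Note that $\chi_{tt}=1$.
\item A schedule with window $D$ has \emph{concurrency} $\omega$ if $|\sum_{t<n}(\omega_t-\omega)|\le D$ for all $n$. We may always enlarge $D$.
\item $X\asymp Y$ means that $X/Y$ lies between two positive absolute constants.
\end{itemize}
A network with integer latencies $\tau_{ij}\ge0$, which obey the triangle inequality and have $\tau_{ii}=0$, gives the schedule $(j,s)\prec(i,t)\iff t>s+\tau_{ji}$. Its concurrency is
\begin{equation}\label{eq:tau}
\omega=1+2\bar\tau,\qquad \bar\tau=\sum_{i,j}p_ip_j\tau_{ij}.
\end{equation}

\subsection{Decoupled Stochastic Gradient Descent with Momentum}

Algorithm~\ref{alg} runs in rounds $t=0,\dots,n-1$ of real lengths $\ell_t>0$. Here nodes, $\prec$ and $\chi$ refer to rounds, and a round is one step when $\ell_t=1$. As in CoCoD-SGD, each worker keeps its own model, applies gradients as they become known, and weights them by batch size.

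Let $L$ be the smoothness constant of $f$. Given $R\ge2$ and constants $C,\vartheta>0$, set
\begin{gather*}
T=\sum_t\ell_t,\quad K=\frac{T}{R-1},\quad S=RK,\quad \gamma=\frac{S}{K^2},\quad E_t=\sum_{s\le t}\ell_s,\quad K_t=S-E_t,\quad \Omega_t=\sum_s\chi_{ts}\ell_s,\\
A_t=\frac{E_tK_t}{S(K_t-1/\gamma)},\qquad e_t=\ell_t^2\Big(\frac1{K_t^2}+\frac{\vartheta}{K^2}\Big),\qquad J_t=\frac{\ell_tA_t}{K_t}+\frac{\ell_t\Omega_t}{2K^2}+Ce_t .
\end{gather*}
Then $A_{-1}=0$ and $A_{n-1}=1$. Put $A_n=1$ and $\alpha_t=A_t-A_{t-1}$. The middle term of $J_t$ compensates for the gradients in flight.

\begin{algorithm}[h]
\caption{Decoupled SGD with momentum (worker $i$)}\label{alg}
\begin{algorithmic}[1]
\STATE $x^i_{-1}=z^i_{-1}=0$
\FOR{$t=0,\dots,n$}
\STATE Let $\mathcal N^i_t$ be the nodes that precede $(i,t)$ but not $(i,t-1)$. For $t=n$, take all nodes not yet used.
\STATE $z^i_t=z^i_{t-1}-\frac\gamma L\sum_{(j,s)\in\mathcal N^i_t}p_j\ell_sG^j_s$
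\STATE $x^i_t=\big(A_{t-1}x^i_{t-1}+\alpha_tz^i_t-\frac1L\sum_{(j,s)\in\mathcal N^i_t}p_jJ_sG^j_s\big)/A_t$
\STATE If $t<n$, let $G^i_t$ be the mean of $M_i\lceil\ell_t\rceil$ oracle calls at $x^i_t$.
\ENDFOR
\STATE Output $\hat x=\sum_ip_ix^i_n$.
\end{algorithmic}
\end{algorithm}

Workers need only the two sums in lines 4 and 5. On the schedule of CoCoD-SGD, one all-reduce of two vectors per period supplies them.

\section{Theoretical Analysis}

All proofs are in the appendix.

\begin{definition}
The minimax time $T^*(\epsilon)$ of a schedule is the least number of steps in which some algorithm achieves $\E f(\hat x)-f^*\le\epsilon$ on every instance, in every dimension, that satisfies Assumption~\ref{ass}.
\end{definition}

\subsection{Main Results}

\begin{assumption}\label{ass}
(1) $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$ with $\|x^*\|\le B$. (2) A call at $x$ returns a vector with mean $\nabla f(x)$ and variance at most $\sigma^2$. (3) Different calls use independent randomness.
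\end{assumption}

For $\epsilon<LB^2/2$, define $R>1$ and the \emph{ideal time} $\Tid$ by
\begin{equation}\label{eq:ideal}
\frac{2R-1}{2R^3}=\frac{\epsilon}{LB^2},\qquad \Tid=\frac{\sigma^2R^3(R-1)}{ML^2B^2}.
\end{equation}
As $\epsilon\to0$ we have $R\sim\sqrt{LB^2/\epsilon}$ and $\Tid\sim\sigma^2B^2/(M\epsilon^2)$. The ideal time is exactly inversely proportional to the total speed $M$.

\begin{theorem}\label{thm:sharp}
For each $D$ there is $c>0$ such that the following holds. If $R\ge2$ and $R^2\ln(3+\Tid)\le c\,\Tid$, then every schedule with window $D$ and concurrency $\omega$ has
\[
T^*(\epsilon)=\Tid+\omega\ln R+O(1).
\]
The error is bounded in terms of $D$ alone. Algorithm~\ref{alg} with $\ell_t=1$ attains the bound.
\end{theorem}

Since $\Tid$ grows like $R^4$, every fixed system meets the hypotheses once $\epsilon$ is small. Equation~\eqref{eq:tau} and $R^2\le LB^2/\epsilon\le\frac43R^2$ give the following.

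\begin{corollary}\label{cor}
Fix any speeds and latencies. As $\epsilon\to0$, the minimax time exceeds that of the same workers with instantaneous communication by
\[
\bar\tau\,\ln\frac{LB^2}{\epsilon}+O(1).
\]
\end{corollary}

\begin{remark}{\rm (topology).}
To leading order only the average latency matters. On a ring with an even number $N$ of equal workers and one step per hop, each factor $e$ of accuracy exposes $N/4$ steps.
\end{remark}

\begin{remark}{\rm (the schedule of CoCoD-SGD).}
Let an all-reduce take $k$ steps and put $H=1-\sum_ip_i^2$. In CoCoD-SGD a worker knows its own gradients at once and those of the others two periods later, so $\omega-1=H(3k-1)$. Sending in every step with latency $k$ gives $\omega-1=2Hk$. Keeping one all-reduce in flight is therefore within a factor $3/2$ of the optimal exposed time. If workers also wait two periods to use their own gradients, as in pipelined mini-batching, then $\omega-1=3k-1$. Local steps thus reduce the exposed time by exactly the factor $H$, asymptotically.
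\end{remark}

\subsection{Time Speedup Analysis}

Now let all latencies between distinct workers equal $\tau\ge1$, and write $T^*_{\rm over}$ for the minimax time. A \emph{blocking} algorithm alternates computing phases, in which workers receive nothing from each other, with pauses of $\tau$ steps, in which they share everything. The phase lengths are arbitrary but fixed in advance. Synchronous SGD and Local-SGD are examples. Let $T^*_{\rm block}$ be the minimax time over all blocking algorithms, pauses included.

An accelerated synchronous method communicates for a time of order $\tau R$, so $\tau R\lesssim\Tid$ is the usual range of linear speedup~\cite{dekel,minmax,kak}. The next theorem is uniform over this range.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $c>0$ such that, if $\max_ip_i\le2/3$, $R\ge2$ and $\tau R\le c\,\Tid$, then
\begin{align}
T^*_{\rm over}-\Tid&\asymp\tau\ln R+\frac{(\tau R)^2}{\Tid}\ln\frac{\Tid}{\tau R},\label{eq:over}\\
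T^*_{\rm block}-\Tid&\asymp\sqrt{\tau\Tid}+\Tid^{1/3}(\tau R)^{2/3}.\label{eq:block}
\end{align}
Algorithm~\ref{alg} attains both bounds, and attains \eqref{eq:over} with one all-reduce in flight at a time.
\end{theorem}

\begin{remark}{\rm (exponential separation).}
For a fixed system and $\epsilon\to0$, \eqref{eq:over} is $\Theta(\ln(1/\epsilon))$ and \eqref{eq:block} is $\Theta(1/\epsilon)$.
\end{remark}

\begin{remark}{\rm (cluster size at a given efficiency).}
Take $N$ equal workers and put $r=\tau R/\Tid$, which is proportional to $N$. For fixed $r\le c$ and large $R$, the optimal time speedups over the ideal time of one worker are
\[
{\rm TS}^N_{\rm over}=\frac{N}{1+\Theta(r^2\ln(1/r))},\qquad {\rm TS}^N_{\rm block}=\frac{N}{1+\Theta(r^{2/3})}.
\]
A speedup of $(1-\delta)N$ is thus possible up to $r\asymp\sqrt{\delta/\ln(1/\delta)}$ with overlap, and up to $r\asymp\delta^{3/2}$ without it. Although overlap never saves more than half the time, it increases the usable number of workers by an unbounded factor.
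\end{remark}

\section{Conclusion}

In smooth stochastic convex optimization, decoupling computation from communication hides everything except one average latency per factor $e$ of accuracy. Blocking algorithms lose exponentially more. These results are worst-case over all dimensions and all unbiased oracles. They assume a common data distribution and a schedule fixed in advance, and they model communication by its delay. The nonconvex setting of~\cite{cocod} remains open. There, to our knowledge, even the leading constant of the serial minimax time is unknown.

\begin{thebibliography}{99}\small
\bibitem{cocod} S. Shen, L. Xu, J. Liu, X. Liang, Y. Cheng. Faster distributed deep net training: computation and communication decoupled stochastic gradient descent. arXiv:1906.12043, 2019.
\bibitem{pipe} Y. Li et al. Pipe-SGD: a decentralized pipelined SGD framework for distributed deep net training. NeurIPS, 2018.
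\bibitem{wang} J. Wang, H. Liang, G. Joshi. Overlap Local-SGD: an algorithmic approach to hide communication delays in distributed SGD. ICASSP, 2020.
\bibitem{dga} L. Zhu et al. Delayed gradient averaging: tolerate the communication latency for federated learning. NeurIPS, 2021.
\bibitem{loscar} Y. Maziane, A. Mahran, A. Maranjyan, P. Richt\'arik. LOSCAR-SGD. arXiv:2605.20866, 2026.
\bibitem{lacco} D. Kopyshevskiy, B. Th\'erien, N. Pinto, E. Oyallon. LACCO: local accumulation with computation--communication overlap. arXiv:2611.17991, 2026.
\bibitem{lan} G. Lan. An optimal method for stochastic composite optimization. Math.\ Program., 2012.
\bibitem{dekel} O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao. Optimal distributed online prediction using mini-batches. JMLR, 2012.
\bibitem{ad} A. Agarwal, J. Duchi. Distributed delayed stochastic optimization. arXiv:1104.5525, 2011.
\bibitem{graph} B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222, 2018.
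\bibitem{minmax} B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583, 2021.
\bibitem{tr} A. Tyurin, P. Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387, 2023.
\bibitem{kak} N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.
\bibitem{dt} Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math.\ Program., 2014.
\bibitem{kf} D. Kim, J. Fessler. Optimized first-order methods for smooth convex minimization. Math.\ Program., 2016.
\bibitem{drori} Y. Drori. The exact information-based complexity of smooth convex minimization. arXiv:1606.01424, 2016.
\bibitem{gs} B. Grimmer, Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
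\bibitem{chds} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math.\ Program., 2020.
\bibitem{gn} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J.\ Complexity, 2015.
\bibitem{dg} J. Diakonikolas, C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. COLT, 2019.
\bibitem{acd} Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math.\ Program., 2023.
\end{thebibliography}

\appendix
\section*{Appendix: proofs}

After rescaling $f$ and $x$, we may assume $L=1$ and $\sigma^2=M$. Put $K_*=R^3/B^2$, $S_*=RK_*$ and $b=B^2/R^2$. Then \eqref{eq:ideal} gives
\begin{equation}\label{eq:norm}
\Tid=S_*-K_*,\quad b^2S_*=B^2,\quad bS_*=R^2,\quad \epsilon=b-\frac1{2K_*}=\frac{B^2}{2R^2}+\frac{(R-1)^2}{2\Tid}.
\end{equation}

\subsection*{The guarantee for Algorithm~\ref{alg}}

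\begin{lemma}\label{lem:upper}
For each $D$ there is $C\ge1$ such that the following holds. Let the schedule on rounds have window $D$, and let $0<\vartheta\le C^{-2}$. Suppose that, for all $t$,
\[
\tfrac12\le\ell_{t+1}/\ell_t\le2,\qquad \ell_t/K_t\le\vartheta,\qquad \gamma\ell_t^2/E_t\le\vartheta .
\]
Suppose also that either $\gamma\ell_t\le\vartheta$ for all $t$, or all workers have the same past in every round. Then Algorithm~\ref{alg} has expected error at most $\epsilon$ whenever $T\ge\Tid+W$, where
\[
W=\sum_t\frac{\ell_t\Omega_t}{K_t}+O_D\bigg(\sum_t\Big[\frac{K^2\ell_t^2}{K_t^3}+\frac{\vartheta\ell_t^2}{K_t}+\frac{\gamma\ell_t^3}{E_t}\Big]\bigg).
\]
\end{lemma}

\begin{proof}
Until Step 4, the constants in $O(\cdot)$ depend on $D$ but not on $C$. The definitions give
\begin{equation}\label{eq:A}
1-A_t=\frac{K_t^2-K^2}{S(K_t-1/\gamma)},\qquad \frac{\gamma(1-A_t)}{K_t}+\frac{A_t}{K_t^2}=\frac1{K^2}.
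\end{equation}
The derivative of $k\mapsto(k^2-K^2)/(k-1/\gamma)$ is $1+(K^2-\gamma^{-2})/(k-1/\gamma)^2$, and $1/\gamma=K/R\le K/2$. Hence
\begin{equation}\label{eq:alpha}
\frac{\ell_t}S\le\alpha_t\le\frac{\ell_t}S\Big(1+\frac{4K^2}{K_t^2}\Big),\qquad \frac{\ell_t^2}{K^2A_t}\le\frac{\gamma\ell_t^2}{E_t}\le\vartheta .
\end{equation}
Each of $\ell_t,K_t,E_t,A_t,\Omega_t,e_t,J_t$ changes by a factor $O(1)$ between consecutive rounds. Also $\ell_t\le\Omega_t=O(\ell_t)$ and $e_t\le2\ell_t^2/K^2$. For $\rho_t=J_t/A_t$, \eqref{eq:alpha} and $C^2\vartheta\le1$ then give
\begin{equation}\label{eq:rho}
\rho_t\le\frac{\ell_t}{K_t}+O\Big(\frac{C\gamma\ell_t^2}{E_t}\Big)=O(1/C),\qquad \frac{J_t^2}{A_t}=O\Big(\frac{\ell_t^2}{K_t^2}+\frac{\vartheta\ell_t^2}{K^2}+C^2\vartheta e_t\Big)=O(e_t).
\end{equation}

Write $g^i_t=\nabla f(x^i_t)$, $d^i_t=g^i_t-g^i_{t-1}$ and $\xi^i_t=G^i_t-g^i_t$, and let a bar denote the $p$-weighted mean over workers. Put $H_t=\E\|\bar g_t\|^2$ and $V_t=\sum_ip_i\E\|g^i_t-\bar g_t\|^2$. If all workers have the same past, then $V_t=0$. We may therefore assume $\gamma\ell_t\le\vartheta$ when bounding coefficients of $V_t$. The noises are mutually uncorrelated, and $\E\|\xi^j_s\|^2\le1/(p_j\ell_s)$. By transitivity of $\prec$, $\xi^j_s$ is uncorrelated with $g^i_t$, $t<n$, unless $(j,s)\prec(i,t)$.

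\emph{Step 1: convexity.} Smooth convex functions satisfy $f(x)-f(y)\le\ip{\nabla f(x)}{x-y}-\frac12\|\nabla f(x)-\nabla f(y)\|^2$. Apply this to $(x^i_t,x^*)$ with weight $p_i\alpha_t$ and to $(x^i_t,x^i_{t-1})$ with weight $p_iA_{t-1}$. The function values telescope. Line 5 of the algorithm and Jensen's inequality give
\begin{equation}\label{eq:split}
\E f(\hat x)-f^*\le{\rm I}+{\rm II}-\tfrac12\sum_t\alpha_t(H_t+V_t),
\end{equation}
where
\[
{\rm I}=\sum_{i,t}p_i\alpha_t\E\ip{g^i_t}{z^i_t-x^*},\qquad {\rm II}=-\sum_{i}\sum_{t=1}^np_i\E\Big[\sum_{(j,s)\in\mathcal N^i_t}p_jJ_s\ip{g^i_t}{G^j_s}+\frac{A_{t-1}}2\|d^i_t\|^2\Big].
\]

\emph{Step 2: the term I.} Define
\[
z_t=-\gamma\sum_{s<t}\ell_s\bar G_s,\quad m_t=\frac{z_t-x^*}{\gamma K_{t-1}},\quad \phi_t=\frac{\gamma K_{t-1}(1-A_{t-1})}2,\quad r_t=\frac{\ell_t}{K_t},\quad Q_t=\frac{\alpha_t\gamma K_{t-1}}2-r_t\phi_{t+1}.
\]
Then $m_{t+1}=m_t-r_t(\bar G_t-m_t)$ and $\phi_t-(1+r_t)\phi_{t+1}=\alpha_t\gamma K_{t-1}/2$. Expanding both sides verifies the identity
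\[
\alpha_t\ip{\bar g_t}{z_t-x^*}+\phi_{t+1}\|m_t-r_t(\bar g_t-m_t)\|^2-\phi_t\|m_t\|^2=Q_t\|\bar g_t\|^2-(Q_t-r_t^2\phi_{t+1})\|\bar g_t-m_t\|^2 .
\]
By \eqref{eq:A}, $Q_t=\frac{\alpha_t}2+\frac{\ell_tA_t}{K_t}+\frac{\ell_t^2}{2K^2}$ and $r_t^2\phi_{t+1}\le\frac{\ell_t^2}{2K^2}$. So the last term of the identity can be dropped. We also have $\E\|\bar\xi_t\|^2\le1/\ell_t$, $\phi_n=0$ and $\phi_0\|m_0\|^2\le B^2/(2R^2)$. Summing over $t$ gives
\begin{equation}\label{eq:I1}
\sum_t\alpha_t\E\ip{\bar g_t}{z_t-x^*}\le\frac{B^2}{2R^2}+\sum_t\frac{\ell_t\gamma(1-A_t)}{2K_t}+\sum_tQ_tH_t .
\end{equation}

The term I exceeds the left side of \eqref{eq:I1} by $\gamma\sum p_ip_j\alpha_t\ell_s\E\ip{g^i_t}{g^j_s}$, summed over incomparable pairs with $s<t$. Bound each inner product by $\frac12(\|g^i_t\|^2+\|g^j_s\|^2)$, and use
\[
\|g^i_t\|^2\le(1+\sqrt C\vartheta)\|\bar g_t\|^2+\big(1+1/(\sqrt C\vartheta)\big)\|g^i_t-\bar g_t\|^2 .
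\]
By \eqref{eq:alpha} and $\gamma/S=K^{-2}$, the excess is at most
\begin{equation}\label{eq:I2}
\sum_t\Big(\frac{\ell_t(\Omega_t-\ell_t)}{2K^2}+O(\sqrt Ce_t)\Big)H_t+O(C^{-1/2})\sum_t\alpha_tV_t .
\end{equation}

\emph{Step 3: the term II.} For $1\le t\le n$ let
\[
\zeta^i_t=\frac1{A_{t-1}}\sum_{(j,s)\in\mathcal N^i_t}p_jJ_s\xi^j_s,\qquad q^i_t=d^i_t+\zeta^i_t,\qquad P=\sum_{i,t}p_iA_{t-1}\E\|q^i_t\|^2 .
\]
Since $\E\ip{g^i_{t-1}}{\zeta^i_t}=0$, we have $-\E[\ip{g^i_t}{\zeta^i_t}+\frac12\|d^i_t\|^2]=\frac12\E\|\zeta^i_t\|^2-\frac12\E\|q^i_t\|^2$. For each $i$, a node $(j,s)$ lies in exactly one set $\mathcal N^i_t$, and there $s<t\le s+D+1$. Call this round $t(i,j,s)$. Writing $g^i_t=g^i_s+\sum_{u=s+1}^t(q^i_u-\zeta^i_u)$ and using $A_{t-1}\ge A_s$, we get
\[
{\rm II}\le\sum_s\frac{J_s^2}{2A_s\ell_s}-\frac P2-\sum_sJ_sH_s-\sum_{i,j,s}p_ip_jJ_s\sum_{u=s+1}^{t(i,j,s)}\E\ip{q^i_u-\zeta^i_u}{g^j_s}.
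\]

For the terms with $q^i_u$, use $J_s|\ip qg|\le C^{-1/2}A_s\|q\|^2+\sqrt C(J_s^2/A_s)\|g\|^2$. By \eqref{eq:rho}, they total $O(C^{-1/2})P+O(\sqrt C)\sum_se_s(H_s+V_s)$.

The vector $\zeta^i_u$ contains only noise from rounds at least $s'=\max(s-D,0)$, so it is uncorrelated with $g^j_{s'}$. In the terms with $\zeta^i_u$ we may thus replace $g^j_s$ by $\sum_{u'=s'+1}^s(q^j_{u'}-\zeta^j_{u'})$. Every $\zeta$ that appears has $\E\|\zeta\|^2=O(\rho_s^2/\ell_s)$. By $2|\ip xy|\le\|x\|^2+\|y\|^2$ and \eqref{eq:rho}, these terms total $O(1/C)P+O(\sum_se_s\rho_s/\ell_s)$.

\emph{Step 4: collecting terms.} Insert \eqref{eq:I1}, \eqref{eq:I2} and Step 3 into \eqref{eq:split}.
\begin{itemize}
\item The coefficient of $H_t$ is $(-C+O(\sqrt C))e_t$.
\item The coefficient of $V_t$ is $(-\frac12+O(C^{-1/2}))\alpha_t$, because $e_t\le2\gamma\ell_t\alpha_t\le2\vartheta\alpha_t$.
\item The coefficient of $P$ is $-\frac12+O(C^{-1/2})$.
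\end{itemize}
Fix $C$ so large that all three are negative. Let $Y_t=\ell_t\Omega_t/(2K^2)+Ce_t=O(\ell_t^2/K^2)$, so that $J_t=\ell_tA_t/K_t+Y_t$. Expanding $J_t^2$ and using \eqref{eq:A}--\eqref{eq:rho}, we obtain
\[
\E f(\hat x)-f^*\le\frac{B^2}{2R^2}+\sum_t\Big[\frac{\ell_t}{2K^2}+\frac{Y_t}{K_t}+\frac{Y_t^2}{2A_t\ell_t}+O\Big(\frac{e_t\rho_t}{\ell_t}\Big)\Big]\le\frac{B^2}{2R^2}+\frac{T+W}{2K^2}.
\]
If $T\ge\Tid+W$, then $(T+W)/T^2\le1/\Tid$. Since $K=T/(R-1)$, the bound is at most $\epsilon$ by \eqref{eq:norm}.
\end{proof}

\subsection*{Hard instances}

Consider any finite partial order on individual oracle calls, with the output placed after all calls. We first reduce arbitrary algorithms to ones that stay near the span of what they have seen.

\begin{lemma}\label{lem:rot}
Let $h:\mathbb R^m\to[0,\infty)$ be convex and Lipschitz, with a zero of norm at most $B$. Put $F(a)=\min_y\{h(y)+\frac12\|a-y\|^2\}$. For each $g\in[0,1]\cdot\partial h(\mathbb R^m)$, let $o(g)$ be a random vector with mean $g$ and variance at most $\sigma^2$.

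For every $\eta>0$ there is a random instance satisfying Assumption~\ref{ass}, with $f^*=0$, that has the following property. A run of any algorithm determines vectors $a_v,g_v,o_v\in\mathbb R^m$ for each call $v$, and a vector $a_{\rm out}$. Each $o_v$ is drawn as $o(g_v)$ with fresh randomness, and
\[
g_v\in[0,1]\cdot\partial h(a_v-g_v),\qquad f(\hat x)\ge F(a_{\rm out}).
\]
With probability at least $1-\eta$, every $a_v$, including $a_{\rm out}$, is within $\eta$ of ${\rm span}\{o_u:u\prec v\}$.
\end{lemma}

\begin{proof}
Let $\Lambda>0$ be a Lipschitz constant of $h$ and let $r_0=\max(B,4\Lambda^2/\eta)$. Let $U\in\mathbb R^{d\times m}$ be uniformly random with orthonormal columns, and define
\[
f(x)=\min_y\Big\{\max\big(h(U^\top y),\,2\Lambda(\|y\|-r_0)\big)+\tfrac12\|x-y\|^2\Big\}.
\]
This function is convex, $1$-smooth and nonnegative, and it has a zero of norm at most $B$.

At the minimizing $y$ we have $\nabla f(x)=x-y=Ug+\nu y$, with $g\in[0,1]\cdot\partial h(U^\top y)$ and $0\le\nu\le2\Lambda/r_0$. With $\kappa=1/(1+\nu)$, this reads $y=\kappa(x-Ug)$ and $\nabla f(x)=\kappa Ug+(1-\kappa)x$. The optimality conditions on $(\kappa,g)$ involve only $U^\top x$ and $\|x\|$, so we select $(\kappa,g)$ as a measurable function of these. The oracle returns $\kappa Uo(g)+(1-\kappa)x$, which is unbiased and has variance at most $\sigma^2$.

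Since $\|x-y\|\le2\Lambda$, there is $r_1$, independent of $d$, such that only the norm term is active when $\|x\|>r_1$. For such $x$ we have $g=0$ and $f(x)\ge h(0)\ge F(0)$, and we set $a=0$. Otherwise set $a_v=\kappa U^\top x_v+(1-\kappa)g_v$, so that $U^\top y=a_v-g_v$, and set $a_{\rm out}=U^\top\hat x$. Both displayed properties follow. As $(1-\kappa)\|g\|\le\eta/2$, it remains to put $U^\top x_v$ within $\eta/2$ of the span when $\|x_v\|\le r_1$.

Condition on the seeds of the algorithm and of the oracle. List the queries preceding $v$ in an order compatible with $\prec$, followed by $x_v$, as $x_1,\dots,x_k$. Let $W_l={\rm span}\{x_s,Uo_s:s<l\}$. Given $(x_s,U^\top x_s,Uo_s)_{s<l}$, the point $x_l$ is determined, and the law of $U$ is invariant under the orthogonal maps that fix $W_l$ pointwise. This follows by induction. Maps that also fix $x_l$ preserve $U^\top x_l$ and hence $o_l$, and conditioning on $Uo_l$ retains invariance under the maps that fix $Uo_l$.

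Let $\tilde x_l$ be the normalized component of $x_l$ orthogonal to $W_l$, or $0$ if there is none. By invariance, $\E\|U^\top\tilde x_l\|^2\le m/(d-2k)$. So for any $\delta\in(0,\frac12)$, with probability tending to $1$ as $d\to\infty$, we have $\|U^\top\tilde x\|\le\delta\|\tilde x\|$ on the span of the $\tilde x_l$. Write $x_v=Uw+\tilde x$, with $w\in{\rm span}\{o_u:u\prec v\}$ and $\tilde x$ in that span. Then $\|\tilde x\|\le2\|(I-UU^\top)\tilde x\|\le2r_1$, so $\|U^\top x_v-w\|\le2\delta r_1$. Take $\delta$ small and $d$ large, and apply a union bound over $v$.
\end{proof}

In the first hard instance, the noise keeps every answer orthogonal to a gradient of the objective.

\begin{lemma}\label{lem:shield}
For any schedule and any $\theta>0$, define recursively over the nodes
\[
\Gamma_v=\theta^2+\sum_{(j,s)\prec v}p_j\Gamma_{(j,s)}^2 ,
\]
and define $\Gamma_{\rm out}$ by summing over all executed nodes. Every algorithm has worst-case expected error at least $\theta B-\Gamma_{\rm out}/2$.
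\end{lemma}

\begin{proof}
Take $\beta>0$ and $\delta>\eta>0$. On $\mathbb R^{1+m}$, with basis $\mathbf e_0,\dots,\mathbf e_m$, let
\[
h(y)=\Big(\theta(y_0+B)+\beta\sum_{j=1}^m(-y_j-\delta)_+\Big)_+,\qquad w=\theta\mathbf e_0-\beta\mathbf 1_{[m]} .
\]
Then $h(-B\mathbf e_0)=0$. Each $g\in[0,1]\cdot\partial h(y)$ has $g_0\in[0,\theta]$ and $g_j\in[-\beta,0]$ for $j\ge1$, with $g_j=0$ if $y_j>-\delta$. In particular $s:=\ip gw\ge0$.

Put $\bar s=\Gamma_{\rm out}+1$ and $\pi=\bar s/(\beta\sigma\sqrt m)$, with $m$ large. If $s=0$ or $s>\bar s$, let $o(g)=g$. Otherwise let $I$ be a uniformly random subset of $[m]$ of size $k=\lceil s^2/(\beta\sigma)^2\rceil$, and let
\[
o(g)=\begin{cases}g+\dfrac s{\beta k}\mathbf 1_I&\text{with probability }1-\pi,\\[2mm] g-\dfrac{(1-\pi)s}{\pi\beta m}\mathbf 1_{[m]}&\text{with probability }\pi.\end{cases}
\]
The mean is $g$, and the variance is at most $(1-\pi)\sigma^2+\bar s^2/(\pi\beta^2m)=\sigma^2$. In the first case, $\ip{o(g)}w=0$.

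Apply Lemma~\ref{lem:rot}. Suppose that its event holds and that the second case never occurs. This has probability tending to $1$ as $m\to\infty$ and $\eta\to0$. Let $Z_v$ be the union of the sets $I$ drawn before node $v$, and put $\Gamma'_v=\theta^2+\beta^2|Z_v|$. We show by induction that every $o_u$ with $u\prec v$ is orthogonal to $w$ and supported on $\{0\}\cup Z_v$, and that $\Gamma'_v\le\Gamma_v+o(1)$ as $\beta\to0$.

Assume this at $v$, and consider a call at $v$ with vectors $a,g$. For $j\notin\{0\}\cup Z_v$ we have $a_j-g_j\ge-\eta>-\delta$, so $g_j=0$. Hence $s\le\Gamma'_v\le\bar s$ for small $\beta$. The answer is therefore orthogonal to $w$ and supported on $\{0\}\cup Z_v\cup I$, where $\beta^2|I|\le(\Gamma'_v)^2/M+\beta^2$. Summing over calls gives
\[
\Gamma'_{v'}\le\theta^2+\sum_{(j,t)\prec v'}\big(p_j(\Gamma'_{(j,t)})^2+M_j\beta^2\big)
\]
for the subsequent nodes $v'$, which continues the induction.

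Let $w'=\theta\mathbf e_0-\beta\mathbf 1_{Z_{\rm out}}$. This vector is orthogonal to every $o_u$, and $\|w'\|^2=\Gamma'_{\rm out}$. Moreover $h(y)\ge\theta B-\beta\delta|Z_{\rm out}|+\ip{w'}y$ for all $y$. Therefore
\[
f(\hat x)\ge F(a_{\rm out})\ge\theta B-\delta\bar s/\beta-\eta\sqrt{\bar s}-\Gamma'_{\rm out}/2 .
\]
On the remaining event $f(\hat x)\ge0$. Let $m\to\infty$ and $\delta,\eta\to0$, and then let $\beta\to0$.
\end{proof}

The second instance serves for Theorem~\ref{thm:uniform}. It consists of blocks with \emph{masses} $\kappa_1,\dots,\kappa_m>0$ and \emph{heights} $b_1>\dots>b_m=b$, where $\sum_l\kappa_lb_l^2=B^2$. For nonzero $\rho\in\mathbb R_+^m$, let $\mu(\rho)$ solve $\sum_l\rho_l(b_l-\mu)_+=1$. This function is continuous and nondecreasing in $\rho$. Define recursively over the calls
\begin{equation}\label{eq:fluid}
\rho_{v,l}=\kappa_l\prod_{u\prec v}(1-\pi_{u,l}),\qquad \pi_{v,l}=\min\big\{1,(b_l-\mu(\rho_v))_+/M\big\},
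\end{equation}
with $\pi_{v,l}=1$ if $\rho_v=0$. Write $|\rho|=\sum_l\rho_l$. One call removes a mass of at most $1/M$.

\begin{lemma}\label{lem:fluid}
If some algorithm has expected error at most $\epsilon$ on every instance, then $|\rho_{\rm out}|\le K_*$.
\end{lemma}

\begin{proof}
Assume $\rho_{\rm out}\ne0$. Give block $l$ a set of $\lfloor q\kappa_l\rfloor$ coordinates, and let $l(j)$ be the block of coordinate $j$. Let $h(y)=\big(\max_j(b_{l(j)}+\sqrt q\,y_j)\big)_+$. It vanishes at $y_j=-b_{l(j)}/\sqrt q$, a point of norm at most $B$.

The relevant vectors are $g=\sqrt q\,\lambda$ with $\lambda\ge0$ and $\sum_j\lambda_j\le1$. Put $\pi_j=\min(1,q\lambda_j/M)$ and draw independent uniform variables $X_j\in[0,1]$. Let $o(g)_j=g_j/\pi_j$ if $X_j<\pi_j$, and $0$ otherwise. The mean is $g$ and the variance is at most $M\sum_j\lambda_j\le\sigma^2$.

Apply Lemma~\ref{lem:rot} with $\eta=1/q$. With $\mu=h(a_v-g_v)$, its inclusion gives
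\[
q\lambda_j=(b_{l(j)}+\sqrt q\,a_{v,j}-\mu)_+ .
\]
Call $j$ \emph{hidden} at $v$ if $o_{u,j}=0$ for all $u\prec v$. Then $|a_{v,j}|\le1/q$. We claim that, with probability tending to $1$ as $q\to\infty$:
\begin{itemize}
\item[(a)] block $l$ has at least $q(\rho_{v,l}-o(1))$ coordinates hidden at $v$;
\item[(b)] each of them has $\pi_j\le\pi_{v,l}+o(1)$ at $v$.
\end{itemize}
Suppose (b) holds at all $u\prec v$. A coordinate with $X_{u,j}>\pi_{u,l}+o(1)$ for all $u\prec v$ stays hidden, so the law of large numbers gives (a). Then $\sum_j\lambda_j\le1$ forces $\mu\ge\mu(\rho_v)-o(1)$, which gives (b).

Finally, bound $h(y)$ below by the average of $b+\sqrt q\,y_j$ over the coordinates hidden at the output. This yields $F(a_{\rm out})\ge b-1/(2|\rho_{\rm out}|)-o(1)$. Comparing with \eqref{eq:norm} proves the lemma.
\end{proof}

If $\max_ip_i\le2/3$, the workers can be split into two groups with weights in $[\frac13,\frac23]$. Consider executions in rounds in which the groups share everything between rounds and nothing during them. We help the algorithm further by ordering the calls of each group totally. If a round of $\ell$ steps lowers $|\rho|$ by $\Delta$, call $\ell-\Delta\ge0$ its \emph{waste}. The initial mass is $S_*-\Pi$, where $\Pi=\sum_l\kappa_l(b_l^2/b^2-1)$. By Lemma~\ref{lem:fluid}, reaching accuracy $\epsilon$ requires
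\begin{equation}\label{eq:account}
\text{computing time}\ \ge\ \Tid-\Pi+\text{total waste}.
\end{equation}

\begin{lemma}\label{lem:round}
A round of $\ell$ steps wastes at least $\ell^2/(3\ell+9\mathcal A)$, for some $\mathcal A$ that is at most the mass remaining when the round starts. Suppose in addition that $\kappa_1\le\dots\le\kappa_{m-1}$, that $b_l-b_{l+1}=2/\kappa_l$ for $l<m$, and that the round ends at computing time $t<\frac12\sum_{l<m}\kappa_l$. Then $\mathcal A\le\frac32\kappa_l$ for some $l<m$ with $\sum_{l'<l}\kappa_{l'}\le2t$.
\end{lemma}

\begin{proof}
Both groups follow the same trajectory of \eqref{eq:fluid} from the common state $\rho$. The smaller group makes $M\ell'$ calls, where $\ell'\ge\ell/3$. Suppose it removes a fraction $a_l$ of block $l$, and the larger group removes a fraction $a'_l\ge a_l$. Let $x=\sum_l\rho_la_l\le\ell'$ and $\mathcal A=\sum_{l:a_l>0}\rho_l(1-a_l)$. By Cauchy--Schwarz, $\sum_l\rho_la_la'_l\ge x^2/(x+\mathcal A)$. Hence
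\[
\Delta=\sum_l\rho_l(a_l+a'_l-a_la'_l)\le\ell-\ell'+\frac{x\mathcal A}{x+\mathcal A}\le\ell-\frac{\ell'^2}{\ell'+\mathcal A}\le\ell-\frac{\ell^2}{3\ell+9\mathcal A}.
\]

Let $l$ be the largest index with $b_l>\mu$ at the last call of the smaller group. Since $\mu$ decreases along the trajectory, $a_{l'}=0$ for $l'>l$. This settles the case $l=1$. If $l>1$, every block $l'<l$ has $b_{l'}-\mu\ge2/\kappa_{l-1}$, so these blocks retain a total mass of at most $\kappa_{l-1}/2$. At least half their initial mass has thus been removed, and $\sum_{l'<l}\kappa_{l'}\le2t$. It follows that $l<m$ and $\mathcal A\le\kappa_l+\kappa_{l-1}/2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sharp}}

All constants here depend only on $D$.

\emph{Upper bound.} Apply Lemma~\ref{lem:upper} with $\ell_t=1$, an integer $T\ge\Tid$, and $\vartheta=\gamma=R(R-1)/T$. Its hypotheses hold because $1/K\le\gamma\le c$. We have $\Omega_t\le\omega_t$, and summation by parts gives $\sum_t\omega_t/K_t=\omega\ln R+O(1)$. The other terms of $W$ total $O(1+\gamma\ln T)=O(1)$. So $T=\Tid+\omega\ln R+O(1)$ suffices.

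\emph{Lower bound.} Apply Lemma~\ref{lem:shield} with $\theta^2=1/S_*$, so that $\theta B=b$. Let $P_t$ be the value of $\Gamma_{\rm out}$ after $t$ steps and put $k_t=1/P_t$. By \eqref{eq:norm}, $T^*(\epsilon)\ge n$, where $n$ is the first index with $k_n\le K_*$.

For $t<n$ we have $P_t<1/K_*\le c$. For all $s$ we have $P_{\max(s-D,0)}\le\Gamma_{(j,s)}\le P_s$ and $P_{s+1}-P_s\le P_s^2$. Hence $\Gamma_{(j,s)}=P_t+O(P_t^2)$ for $t-D\le s\le t$.

Let $\delta_{it}$ be the total weight of the nodes $(j,s)$ with $s<t$ that do not precede $(i,t)$. Put $\delta_t=\sum_ip_i\delta_{it}=\sum_{s<t}\chi_{ts}$. Then $\Gamma_{(i,t)}=P_t-\delta_{it}P_t^2+O(P_t^3)$, and so $P_{t+1}=P_t+P_t^2-2\delta_tP_t^3+O(P_t^4)$. Taking reciprocals gives
\begin{equation}\label{eq:k}
k_{t+1}=k_t-1+\frac{1+2\delta_t}{k_t}+O(k_t^{-2}).
\end{equation}

For small $c$, each step lowers $k_t$ by between $\frac12$ and $1$. Thus $k_n=K_*+O(1)$ and $\sum_{t<n}k_t^{-2}=O(1)$. Since $\ln(k_t/k_{t+1})=1/k_t+O(k_t^{-2})$, we also get $\sum_{t<n}1/k_t=\ln R+O(1)$. The matrix $\chi$ is symmetric and vanishes for $|t-s|>D$, so the partial sums of $1+2\delta_t-\omega$ are $O(1)$. Adding up \eqref{eq:k} and summing by parts gives $n=S_*-K_*+\omega\ln R+O(1)$. \qed

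\subsection*{Proof of Theorem~\ref{thm:uniform}}

\emph{Upper bounds.} We use Lemma~\ref{lem:upper} with $D=1$, $\vartheta=C^{-2}$ and a common past. In this case $W=O(\sum_t\ell_t^2/K_t+\gamma\sum_t\ell_t^3/E_t)$. Let $T\in[\Tid,2\Tid]$, so that $\gamma\asymp R^2/T$ and $\tau/K\le c$. Let $X$ be the right side of \eqref{eq:over} or \eqref{eq:block}. We show that $W=O(X)$ and that the running time is $T+O(X)$. Since $X/\Tid\to0$ as $c\to0$, we may then take $T=\Tid+O(X)$.

With overlap, every round lasts $\tau$ steps and round $t$ uses the gradients of the rounds up to $t-2$. Put $t_0=\lceil2\gamma\tau/\vartheta\rceil$ and $\ell_t=h\min(1,(t+1)/t_0)$. Take the least $n$ for which $h=\tau$ gives $\sum_t\ell_t\ge T$, and then lower $h$ to get equality. The running time is $n\tau\le T+O(\tau+\gamma\tau^2)$. The hypotheses of Lemma~\ref{lem:upper} hold because $\ell_t\le\tau$ and $\ell_t^2/E_t\le2h/\max(t_0,t+1)$. As $n/t_0=O(T^2/(\tau R)^2)$, we get
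\[
W=O\Big(\tau\ln R+\gamma\tau^2\ln\frac T{\tau R}\Big)=O(X).
\]

For blocking, let $q=\lceil\max\{(T/\tau)^{1/2},(R^2T/\tau)^{1/3}\}\rceil$ and $h=T/q^2\le\tau$. Use the round lengths $h,2h,\dots,qh,\dots,2h,h$. A round of length $jh$ has $E_t\ge hj^2/2$ and $K_t\ge K/2+hj^2/4$. Hence $\ell_t/K_t\le\sqrt{2c}$ and $\gamma\ell_t^2/E_t\le2R^2/q^2\le2c^{2/3}$, so the hypotheses hold. The same bounds give $W=O(hq+\gamma hT)=O(\tau q)$. Pauses and rounding add $O(\tau q)$ steps, and $\tau q=O(X)$.

\emph{Lower bounds.} Put $r=\tau R/S_*\le c$, and note that $\Tid\le S_*\le2\Tid$. We use two kinds of instance.
\begin{itemize}
\item The \emph{flat} instance has one block, of mass $S_*$. It has $\Pi=0$.
\item A \emph{tilted} instance has blocks $l<m$ as in Lemma~\ref{lem:round}, with total mass in $[S_*/8,S_*/2]$. The last mass is fixed by $\sum_l\kappa_lb_l^2=B^2$.
\end{itemize}
Our tilted instances have $\Pi\le S_*/4$. Then $\kappa_m>0$, and by \eqref{eq:account} the computing time is at least $S_*/4$. The second part of Lemma~\ref{lem:round} applies to all rounds that end before computing time $S_*/16$.

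\emph{Overlap, first term.} Cut time into rounds of $\tau$ steps. No message crosses between workers within a round, so \eqref{eq:account} applies. In the flat instance, a full round that starts with mass $k>K_*\ge2\tau$ wastes at least
\[
\frac{\tau^2}{12k}\ge\frac{\tau\Delta}{12k}\ge\frac\tau{24}\ln\frac k{k-\Delta}.
\]
The full rounds must bring the mass from $S_*$ down to at most $K_*+\tau$. So the total waste is at least $\frac\tau{24}\ln(2R/3)=\Omega(\tau\ln R)$.

\emph{Overlap, second term.} Let $\Lambda=c_1\tau b$ for a small absolute constant $c_1$. The second term of \eqref{eq:over} has order $\tau\cdot\tau b\ln(R/(\tau b))$. If $\Lambda\le1$, this is $O(\tau\ln R)$ and we are done.

Otherwise let $\kappa_l=\tau(1+1/\Lambda)^{l-1}$ for $l<m$, where $m$ is least with $\sum_{l<m}\kappa_l\ge S_*/8$. Then $\kappa_l=\tau+\Lambda^{-1}\sum_{l'<l}\kappa_{l'}$. Also $m=O(\Lambda\mathcal L)$, where $\mathcal L=\ln(S_*/(\Lambda\tau))=\ln(1/(c_1r^2))$. The heights satisfy $b_l-b\le4\Lambda/\kappa_l\le b$, so
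\[
\Pi\le12m\Lambda/b=O(c_1\tau\Lambda\mathcal L).
\]
Since $\tau\Lambda\mathcal L\le S_*$, this is at most $S_*/4$ for small $c_1$. By Lemma~\ref{lem:round}, the $j$-th round wastes at least $\tau/(17+27j/\Lambda)$ whenever $j<S_*/(16\tau)$. These wastes sum to $\Omega(\tau\Lambda\mathcal L)$, with a constant independent of $c_1$. For small $c_1$, \eqref{eq:account} gives
\[
T^*_{\rm over}-\Tid=\Omega(\tau\Lambda\mathcal L)=\Omega\big(S_*r^2\ln(1/r)\big).
\]

\emph{Blocking.} Grant one free exchange at computing time $t_1=\lfloor S_*/17\rfloor$. Suppose that $\mathcal A\le\frac32\kappa$ in all rounds up to $t_1$, where $\kappa\ge\tau$. Treating the cases $\ell\ge\kappa$ and $\ell<\kappa$ separately shows that $\tau+\ell^2/(3\ell+9\mathcal A)\ge\frac\ell{17}\sqrt{\tau/\kappa}$. All these rounds except possibly the last are followed by a pause. Hence
\begin{equation}\label{eq:blk}
T^*_{\rm block}\ge\Tid-\Pi+\frac{t_1}{17}\sqrt{\frac\tau\kappa}-\tau .
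\end{equation}
The flat instance, with $\kappa=S_*$, gives an excess of $\Omega(\sqrt{\tau S_*})$.

For the second term of \eqref{eq:block}, which has order $S_*r^{2/3}$, let $\kappa=C_1\tau r^{-4/3}$ with a large absolute constant $C_1$. If $\kappa>S_*/8$, then $S_*r^{2/3}=O(\sqrt{\tau S_*})$ and we are done. Otherwise take $\lceil S_*/(8\kappa)\rceil$ tilted blocks of mass $\kappa$. Then
\[
\frac{b_1-b}b\le\frac{S_*}{2\kappa^2b}=\frac{r^{2/3}}{2C_1^2},
\]
so $\Pi\le S_*r^{2/3}/C_1^2$. The gain in \eqref{eq:blk} is $\Omega(S_*r^{2/3}/\sqrt{C_1})$, while $\tau\le S_*r$. Choosing $C_1$ large and then $c$ small gives $T^*_{\rm block}-\Tid=\Omega(S_*r^{2/3})$. \qed

\end{document}
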